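# High-Accuracy Methods on Curved Hadamard Manifolds with Applications to the Generalized Heron Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two methods for minimizing sums of distances on Hadamard manifolds. Their iteration counts are logarithmic in the accuracy and independent of the dimension, and neither needs a growth or nondegeneracy assumption. The first is a Mann-type method that works on every Hadamard manifold. For curvature at least $-\kappa^2$ and data of diameter $R$, it reduces the generalized Heron problem with balls to $O((1+\kappa R)\log(1/\varepsilon))$ Euclidean problems of the same form. In particular, it computes geometric medians in time nearly linear in the number of points.

The second is an interior-point method. We characterize, through the curvature tensor, the Hadamard manifolds on which $-\log(s^2-d^2(x,y))$ is self-concordant up to a lower-order term. All symmetric Hadamard manifolds belong to this class. On them, the Heron problem with $N$ balls takes $O((\sqrt N+\kappa R)\log(1/\varepsilon))$ Newton steps. The method also covers general convex sets with barriers and total variation denoising.

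**Keywords:** Generalized Heron problem, Geometric median, Mann iteration, Interior-point methods, Symmetric spaces

## 1 Introduction

The generalized Heron problem was introduced in Euclidean space by Mordukhovich et al. [11]. Given nonempty closed geodesically convex subsets $C_0,\dots,C_N$ of a Hadamard manifold $\mathcal M$, it reads
$$
\text{minimize }\sum_{k=1}^N d(x,C_k)\quad\text{subject to }x\in C_0. \tag{1}
$$
When $C_0=\mathcal M$ and the other sets are points, its solutions are the geometric medians.

In Euclidean space, such problems can be solved to high accuracy. Nesterov and Nemirovskii [12] showed that $-\log(s^2-\|x\|^2)$ is a self-concordant barrier. Sums of $N$ norms can therefore be minimized in $O(\sqrt N\log(1/\varepsilon))$ Newton steps; see Xue and Ye [16]. Cohen et al. [5] later computed the geometric median in nearly linear time.

On manifolds, Fletcher et al. [7] extended the Weiszfeld iteration, while Bačák [3] and Weinmann et al. [15] used proximal methods. Bergmann et al. [4] proposed a Douglas–Rachford algorithm, which is a Mann iteration
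$$
x_{n+1}=\gamma(x_n,Tx_n;\alpha_n) \tag{2}
$$
for a composition $T$ of two reflections. Here $\gamma(x,y;\cdot)\colon[0,1]\to\mathcal M$ is the geodesic from $x$ to $y$. These works give no complexity bound that is polynomial in $\log(1/\varepsilon)$.

Recently, Sahu, Sharma and Gautam [13] applied accelerated variants of (2) to problem (1), with stated residual rates $o(1/\sqrt n)$. Their theory assumes that $T$ is nonexpansive. For (1) they justify this by the constant curvature of $\mathcal M^{N+1}$, but a product has constant curvature only if it is flat. Their experiments, in which the sets are balls and points, are also on a flat manifold. The efficient solution of (1) in the presence of curvature thus remains to be addressed.

The closest result is due to Hirai, Nieuwboer and Walter [9], who developed interior-point methods on manifolds. They proved that the squared distance to a fixed point is self-concordant on symmetric Hadamard manifolds. For the distance itself, and hence for the median, their construction is restricted to hyperbolic space. The recent preprint [18] gives a linearly convergent ellipsoid-type method for general convex functions on locally symmetric manifolds. As for any first-order method of that generality, its linear rate must depend on the dimension.

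Motivated by [13] and [9], we carry the Euclidean high-accuracy theory over to curved manifolds. The contributions are as follows.

(i) We prove a comparison inequality with a sharp step size (Proposition 3). It reduces the minimization of any nondecreasing convex function of distances to $O((1+\kappa R)\log(1/\varepsilon))$ Euclidean problems (Theorem 8). Unlike [4, 9, 13, 18], this needs neither symmetry nor nonexpansiveness.

(ii) We give necessary and sufficient curvature conditions for the self-concordance estimate of $-\log(s^2-d^2(x,y))$ (Theorem 12). Compared with [9], both points may move, and the result covers all symmetric Hadamard manifolds, including the positive definite matrices.

(iii) We obtain a path-following method (Theorem 15) that solves (1) for balls in $O((\sqrt N+\kappa R)\log(1/\varepsilon))$ steps, including the start-up phase. This improves on [9] even for the hyperbolic median, where the known bound contains a start-up term linear in $N$.

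(iv) We extend the nearly linear time bound of [5] to Hadamard manifolds, and we solve the denoising problem of [4, 15] to high accuracy.

The precise logarithms are given in Section 4. We work in exact real arithmetic and assume that $\exp$, $\exp^{-1}$ and, for Newton steps, the Hessian of $d^2$ can be evaluated.

## 2 Preliminaries

We refer to [14] for Riemannian geometry. Throughout, $\kappa>0$, convex means geodesically convex, and $\mathbb B_r[a]$ is a closed ball. The curvature tensor is $\mathcal R(U,V)=[\nabla_U,\nabla_V]-\nabla_{[U,V]}$. On a Hadamard manifold we put
$$
q(U,T)=\bigl(-\langle\mathcal R(U,T)T,U\rangle\bigr)^{1/2}.
$$
For fixed $T$, the symmetric form $-\langle\mathcal R(\cdot,T)T,\cdot\rangle$ is positive semidefinite. Hence
$$
|\langle\mathcal R(U,T)V,T\rangle|\le q(U,T)\,q(V,T). \tag{3}
$$

**Lemma 1** ([14]). *On a Hadamard manifold, the following hold:*

*(i) $\|\exp_x^{-1}y-\exp_x^{-1}z\|\le d(y,z)$ for all $x,y,z$.*

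*(ii) The distance is jointly convex and $d^2$ is smooth. The function $\psi=\frac12d^2(\cdot,a)$ satisfies $\operatorname{grad}\psi(x)=-\exp_x^{-1}a$ and $\nabla^2\psi(u,u)\ge\|u\|^2$.*

*(iii) Along a geodesic segment there is a unique Jacobi field with prescribed end values, and its norm is a convex function.*

**Lemma 2** (Toponogov; see [14]). *Let $K$ be a convex subset of a Hadamard manifold, with sectional curvature at least $-1$ on $K$. Let $x,z,a\in K$, and let $\theta$ be the angle of this triangle at $x$. Then*
$$
\cosh d(z,a)\le\cosh d(x,a)\cosh d(x,z)-\sinh d(x,a)\sinh d(x,z)\cos\theta .
$$

Only the curvature on $K$ matters here. Indeed, Hessian comparison shows that $h=\cosh d(\cdot,a)$ satisfies $h''\le h$ along unit-speed geodesics in $K$, and so $h(s)\le h(0)\cosh s+h'(0)\sinh s$.

Define
$$
\omega(t)=\frac{1-e^{-2t}}{2t},\qquad\omega(0)=1.
$$
This function is decreasing, and $\omega(t)\ge1/(1+2t)$. The next inequality strengthens the convexity of the distance: for a short enough step, $d(y,a)$ may be replaced by the smaller distance measured in the tangent space.

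**Proposition 3.** *Let $K$ be a convex subset of a Hadamard manifold, with sectional curvature at least $-\kappa^2$ on $K$. If $x,y,a\in K$ and $0\le\alpha\le\omega(\kappa d(x,a))$, then*
$$
d(\gamma(x,y;\alpha),a)\le(1-\alpha)\,d(x,a)+\alpha\,\|\exp_x^{-1}y-\exp_x^{-1}a\|. \tag{4}
$$
*In the hyperbolic plane of curvature $-\kappa^2$, for each $\alpha\in(\omega(\kappa d(x,a)),1]$, inequality (4) fails for some $y$.*

(See Appendix A for the proof.)

We write $\nabla^3F(w,u,v)=(\nabla_w\nabla^2F)(u,v)$. Let $E(x,y)=\frac12d^2(x,y)$, and let $T$ be the velocity of $\gamma(x,y;\cdot)$. To tangent vectors $u=(u_1,u_2)$, $v$, $w$ of $\mathcal M\times\mathcal M$ at $(x,y)$, we associate the Jacobi fields $U,V,W$ with these end values. The first and second variation formulas read
$$
dE(u)=\int_0^1\langle T,U'\rangle\,dt,\qquad
\nabla^2E(u,v)=\int_0^1\bigl(\langle U',V'\rangle-\langle\mathcal R(U,T)T,V\rangle\bigr)dt. \tag{5}
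$$

**Proposition 4.** *On every Hadamard manifold,*
$$
\begin{aligned}
\nabla^3E(w,u,v)=\int_0^1\Bigl(&\langle\mathcal R(W,T)U,V'\rangle+\langle\mathcal R(W,T)V,U'\rangle+\langle\mathcal R(V,T)U,W'\rangle\\
&+\langle\mathcal R(U,T)V,W'\rangle-\langle(\nabla_W\mathcal R)(U,T)T,V\rangle\Bigr)dt.
\end{aligned} \tag{6}
$$

(See Appendix B for the proof.)

For a smooth convex function $F$, put $\|u\|_F=\nabla^2F(u,u)^{1/2}$ and
$$
S_F(u,v,w)=\|u\|\|v\|_F\|w\|_F+\|u\|_F\|v\|\|w\|_F+\|u\|_F\|v\|_F\|w\|.
$$

**Definition 5.** Let $\Omega$ be a nonempty open convex subset of a Hadamard manifold. A smooth convex function $B\colon\Omega\to\mathbb R$ is a *$\nu$-barrier* (for the given $\kappa$) if it tends to $\infty$ at $\partial\Omega$, satisfies $dB(u)^2\le\nu\|u\|_B^2$, and
$$
|\nabla^3B(w,u,v)|\le9\|u\|_B\|v\|_B\|w\|_B+4\kappa\,S_B(u,v,w). \tag{7}
$$

The smooth self-concordant barriers of [12, 9] are examples, since they satisfy (7) with constant $2$ and without the last term. By the Cauchy–Schwarz inequality, the sum of a $\nu_1$-barrier and a $\nu_2$-barrier with intersecting domains is a $(\nu_1+\nu_2)$-barrier. As in [12], we also have
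$$
dB(\exp_z^{-1}z')\le\nu\quad\text{for all }z\in\Omega,\ z'\in\overline\Omega. \tag{8}
$$
To see this, let $z'\in\Omega$ and $b=B\circ\gamma(z,z';\cdot)$. If $b'(0)>0$, then $b'>0$ and $(1/b')'\le-1/\nu$ on $[0,1]$, so $b'(0)\le\nu$. Continuity gives the case $z'\in\overline\Omega$.

When $\nabla^2F$ is positive definite, let $\|\cdot\|_F^*$ be the dual norm and let $\lambda_F(z)=\|dF_z\|_F^*$. The Newton step from $z$ is $\exp_zu$, where $\nabla^2F(u,\cdot)=-dF_z$. We fix $\delta=1/1200$. The next lemma is a version of the Newton estimates in [12, 9].

**Lemma 6.** *Let $F$ be smooth on $\Omega$, have positive definite Hessian and tend to $\infty$ at $\partial\Omega$. Suppose that $|\nabla^3F(w,u,v)|\le21\|u\|_F\|v\|_F\|w\|_F$.*

*(i) If $\lambda_F(z)\le3\delta$, then the Newton step $z^+$ lies in $\Omega$ and $\lambda_F(z^+)\le\delta$.*

*(ii) If $\lambda_F(z)\le\delta$, then $F$ has a minimizer $\hat z$, and $\|\exp_z^{-1}\hat z\|_F\le5\delta$.*

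(See Appendix C for the proof.)

## 3 High-Accuracy Algorithms on Hadamard Manifolds

We begin with a method that works on every Hadamard manifold $\mathcal M$. Let $a_1,\dots,a_N\in\mathcal M$, and let $\Phi\colon[0,\infty)^N\to(-\infty,\infty]$ be convex and nondecreasing in each variable. We wish to minimize
$$
f(x)=\Phi\bigl(d(x,a_1),\dots,d(x,a_N)\bigr).
$$
Ball constraints are included, because $\Phi$ may take the value $\infty$. Put $f^*=\inf f$. At a point $x$, the Euclidean version of the problem has the objective
$$
f_x(\xi)=\Phi\bigl(\|\xi-\exp_x^{-1}a_1\|,\dots,\|\xi-\exp_x^{-1}a_N\|\bigr),\qquad\xi\in\mathcal T_x\mathcal M.
$$

**Algorithm 7.**

**Initialization:** Choose $x_1$ with $f(x_1)<\infty$, and $R\ge\operatorname{diam}\{x_1,a_1,\dots,a_N\}$. Choose $\kappa$ so that the sectional curvature is at least $-\kappa^2$ on $\mathbb B_{3R}[a_1]$, and put $\alpha=\omega(\kappa R)$.

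**Iterative step:** Given $x_n$ and a tolerance $\varepsilon_n$, find $\xi_n\in\mathcal T_{x_n}\mathcal M$ with
$$
f_{x_n}(\xi_n)\le\inf f_{x_n}+\varepsilon_n,\qquad\max_k\|\xi_n-\exp_{x_n}^{-1}a_k\|\le R, \tag{9}
$$
and set
$$
y_n=\exp_{x_n}\xi_n,\qquad x_{n+1}=\gamma(x_n,y_n;\alpha).
$$

A suitable $\kappa$ exists by compactness. The second condition in (9) can always be arranged. Indeed, projection onto the convex hull of the vectors $\exp_{x_n}^{-1}a_k$ does not increase $f_{x_n}$, and this hull has diameter at most $R$ by Lemma 1(i).

**Theorem 8.** *Let $\mathcal M$ be a Hadamard manifold and let $\{x_n\}$ be generated by Algorithm 7. Then, for every $n$:*

*(i) $\max_kd(x_n,a_k)\le R$ and $f(x_{n+1})\le(1-\alpha)f(x_n)+\alpha f_{x_n}(\xi_n)<\infty$.*

*(ii) $\inf f_{x_n}\le f^*$.*

*(iii) $f(x_{n+1})-f^*\le(1-\alpha)(f(x_n)-f^*)+\alpha\varepsilon_n$.*

*In particular, if all tolerances are at most $\varepsilon/2$, then $f(x_{n+1})\le f^*+\varepsilon$ whenever*
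$$
n\ge(1+2\kappa R)\log\frac{2(f(x_1)-f^*)}{\varepsilon}.
$$

*Proof.* (i) Suppose that $\max_kd(x_n,a_k)\le R$ and $f(x_n)<\infty$, as is the case for $n=1$. By (9), $\|\xi_n\|\le2R$, so $y_n\in\mathbb B_{3R}[a_1]$. Since $\omega$ is decreasing, Proposition 3 gives, for every $k$,
$$
d(x_{n+1},a_k)\le(1-\alpha)d(x_n,a_k)+\alpha\|\xi_n-\exp_{x_n}^{-1}a_k\|\le R.
$$
Monotonicity and convexity of $\Phi$ now give the bound on $f(x_{n+1})$. This bound is finite because $\inf f_{x_n}\le f_{x_n}(0)=f(x_n)$.

(ii) Lemma 1(i) and monotonicity of $\Phi$ give $f_{x_n}(\exp_{x_n}^{-1}y)\le f(y)$ for every $y\in\mathcal M$.

(iii) Combine (i), (ii) and (9). Iterating, we obtain
$$
f(x_{n+1})-f^*\le e^{-\alpha n}(f(x_1)-f^*)+\varepsilon/2,
$$
and $1/\alpha\le1+2\kappa R$. ∎

**Remark 9.** For $\Phi(s)=\sum s_k^2$, Algorithm 7 is the gradient method for the center of mass, whose linear convergence is known [2]. The usual comparison inequality for squared distances [17] suffices in that case. Inequality (4), by contrast, has no quadratic error term, and this is what removes the need for strong convexity. The idea of minimizing a lower model and then shortening the step appears in Euclidean settings in [1, 10].

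Algorithm 7 treats distances to fixed points. General target sets and total variation involve distances between moving points, and for these we use a barrier. Consider the following conditions, required for all tangent vectors $T,U,V,W$ at every point:

**(C1)** $\|\mathcal R(U,T)V\|\le\kappa\bigl(q(U,T)\|V\|+q(V,T)\|U\|\bigr)$.

**(C2)** $|\langle(\nabla_W\mathcal R)(U,T)T,V\rangle|\le\kappa\bigl(\|U\|q(V,T)q(W,T)+\|V\|q(U,T)q(W,T)+\|W\|q(U,T)q(V,T)\bigr)$.

**Proposition 10.** *Conditions (C1) and (C2) hold:*

*(i) on every symmetric Hadamard manifold with sectional curvature at least $-\kappa^2$;*

*(ii) for some $\kappa$, on every Hadamard manifold with bounded $\nabla\mathcal R$ and sectional curvature between two negative constants.*

*They pass, with the same $\kappa$, to products and totally geodesic submanifolds.*

*Proof.* (i) Here $\nabla\mathcal R=0$, which gives (C2). The manifold is a product of a Euclidean space and irreducible spaces of noncompact type. On each of the latter, $\langle\mathcal R(U,T)V,W\rangle$ is a positive definite inner product of the Lie brackets $[U,T]$ and $[V,W]$; see [8, Chapters IV and V]. By Cauchy–Schwarz,
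$$
|\langle\mathcal R(U,T)V,W\rangle|\le q(U,T)q(V,W)\le\kappa\,q(U,T)\|V\|\|W\|,
$$
which gives (C1).

(ii) The tensors $\mathcal R$ and $\nabla\mathcal R$ are bounded. By their antisymmetries, the left sides of (C1) and (C2) are at most constant multiples of $\|U\wedge T\|\|V\|$ and $\|W\|\|U\wedge T\|\|V\wedge T\|$, respectively. The upper curvature bound makes $\|U\wedge T\|$ at most a constant multiple of $q(U,T)$.

On a totally geodesic submanifold, both tensors are restrictions of the ambient ones. On a product they act factorwise and $q^2=\sum_iq_i^2$, so Cauchy–Schwarz gives the last assertion. ∎

**Lemma 11.** *Assume (C1) and (C2). In the notation of (5), let $c_u,c_v,c_w$ be real numbers. Put*
$$
m_u=\max\{\|u_1\|,\|u_2\|\},\qquad n_u^2=\int_0^1\bigl(\|U'-c_uT\|^2+q(U,T)^2\bigr)dt,
$$
*and likewise for $v$ and $w$. Then*
$$
|\nabla^3E(w,u,v)|\le(|c_u|+4\kappa m_u)n_vn_w+(|c_v|+4\kappa m_v)n_un_w+(2|c_w|+4\kappa m_w)n_un_v.
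$$
*In particular, $|\nabla^3E(w,u,v)|\le4\kappa S_E(u,v,w)$.*

*Proof.* By Lemma 1(iii), $\|U\|\le m_u$ on $[0,1]$, and likewise for $V$ and $W$. In the first term of (6), write $V'=c_vT+(V'-c_vT)$. Apply (3) to the first part and (C1) to the second. Cauchy–Schwarz then gives
$$
\int_0^1|\langle\mathcal R(W,T)U,V'\rangle|\,dt\le|c_v|n_un_w+\kappa(m_un_w+m_wn_u)n_v.
$$
The second term has the same bound with $u$ and $v$ exchanged. In the same way, the third and fourth terms each contribute at most
$$
|c_w|n_un_v+\kappa(m_un_v+m_vn_u)n_w.
$$
By (C2), the fifth contributes at most $\kappa(m_un_vn_w+m_vn_un_w+m_wn_un_v)$. Adding these bounds proves the first assertion. For the second, take $c_u=c_v=c_w=0$, so that $n_u=\|u\|_E$ by (5). ∎

**Theorem 12.** *Let $\mathcal M$ be a Hadamard manifold, and define*
$$
B(x,y,s)=-\log\bigl(s^2-d^2(x,y)\bigr)\quad\text{on}\quad\{(x,y,s)\in\mathcal M\times\mathcal M\times\mathbb R: d(x,y)<s\}.
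$$

*(i) $B$ is convex and $dB(u)^2\le2\|u\|_B^2$.*

*(ii) If (C1) and (C2) hold, then $B$ is a $2$-barrier. Moreover, (7) holds with the Riemannian norm of each vector $(u_1,u_2,\sigma)$ in $S_B$ replaced by $\max\{\|u_1\|,\|u_2\|\}$.*

*(iii) Conversely, suppose that for some constants $A$ and $A'>0$,*
$$
|\nabla^3B(w,u,v)|\le A\|u\|_B\|v\|_B\|w\|_B+A'S_B(u,v,w)
$$
*holds everywhere. Then (C1) and (C2) hold with $\kappa=\sqrt2A'$.*

*Proof.* (i) Put $\Delta=s^2-2E$, $a=d\Delta/\Delta=-dB$ and $H=\nabla^2B$. Then
$$
H=a\otimes a-\nabla^2\Delta/\Delta. \tag{10}
$$
For $u=(u_1,u_2,\sigma)$, let $U$ be the Jacobi field with end values $u_1,u_2$, and set
$$
c=c_u=\frac\sigma s,\qquad Y=U'-cT,\qquad p=\frac1\Delta\int_0^1\langle T,Y\rangle\,dt.
$$
Since $\|T\|=d(x,y)$, formula (5) gives
$$
a(u)=2(c-p),\qquad\int_0^1\|U'\|^2dt-\sigma^2=\int_0^1\|Y\|^2dt+(2cp-c^2)\Delta.
$$
With $n_u$ as in Lemma 11, equations (5) and (10) now yield
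$$
H(u,u)=4(c-p)^2+4cp-2c^2+\frac{2n_u^2}\Delta=c^2+(c-2p)^2+\frac{2n_u^2}\Delta. \tag{11}
$$
Thus $H\ge0$. Since $a(u)=c+(c-2p)$, we also get $a(u)^2\le2H(u,u)$.

(ii) The domain is convex by Lemma 1(ii), and $B$ tends to $\infty$ at its boundary. Differentiate (10), using $\nabla a=-H$ and $\nabla^3\Delta=-2\nabla^3E$:
$$
\nabla^3B(w,u,v)=-H(w,u)a(v)-H(w,v)a(u)+a(w)\,(a\otimes a-H)(u,v)+\frac2\Delta\nabla^3E(w,u,v).
$$
By (i), $-H\le a\otimes a-H\le H$. Hence each of the first three terms has absolute value at most $\sqrt2\|u\|_B\|v\|_B\|w\|_B$.

By (11), $|c_u|\le\|u\|_B$ and $\sqrt{2/\Delta}\,n_u\le\|u\|_B$, and likewise for $v$ and $w$. Lemma 11 therefore bounds the absolute value of the last term by
$$
4\|u\|_B\|v\|_B\|w\|_B+4\kappa\bigl(m_u\|v\|_B\|w\|_B+m_v\|u\|_B\|w\|_B+m_w\|u\|_B\|v\|_B\bigr).
$$
Since $3\sqrt2+4<9$, this proves (ii).

(iii) As $s\to\infty$, the functions $\frac{s^2}2(B(\cdot,\cdot,s)+\log s^2)$ converge to $E$ locally in $C^3$. Apply the hypothesis to vectors with $\sigma=0$, multiply by $s^2/2$ and let $s\to\infty$. The term with $A$ is $O(1/s)$, so
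$$
|\nabla^3E(w,u,v)|\le A'S_E(u,v,w). \tag{12}
$$

Fix $T_0,U_0,V_0,W_0\in\mathcal T_x\mathcal M$. Let $y=\exp_x(hT_0)$ with $h\downarrow0$, and identify tangent spaces along the segment by parallel transport. Then $T=hT_0$. By the Jacobi equation, each Jacobi field differs from the affine interpolation of its end values by $O(h^2)$ in $C^1$.

Take $u=(U_0,U_0)$ and $w=(W_0,W_0)$. By (5), $\|u\|_E/h\to q(U_0,T_0)$, and likewise for $w$. For $v=(0,V_0)$ we have $\|v\|_E\to\|V_0\|$, and (6) gives
$$
\nabla^3E(w,u,v)=h\langle\mathcal R(W_0,T_0)U_0,V_0\rangle+O(h^2).
$$
Dividing (12) by $h$ and passing to the limit proves (C1). For $v=(V_0,V_0)$, formula (6) gives
$$
\nabla^3E(w,u,v)=-h^2\langle(\nabla_{W_0}\mathcal R)(U_0,T_0)T_0,V_0\rangle+O(h^3).
$$
Dividing (12) by $h^2$ and passing to the limit proves (C2). ∎

**Remark 13.** (a) Assume (C1) and (C2), and let $\mathcal X=\mathcal M_1\times\dots\times\mathcal M_n\times\mathbb R^l$. Here the $\mathcal M_i$ are complete connected totally geodesic submanifolds of $\mathcal M$, possibly points. Covariant differentiation commutes with pullback by totally geodesic maps. Hence, for every affine function $h$ on $\mathbb R^l$, a satisfiable constraint $d(x_i,x_j)<h(s)$ has the $2$-barrier $-\log(h(s)^2-d^2(x_i,x_j))$ on $\mathcal X$.

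(b) The conditions are restrictive. On a surface with Gauss curvature $K$, (C2) forces $\|\operatorname{grad}K\|\le3\kappa|K|$, so $K$ vanishes either everywhere or nowhere. Theorem 8 has no such restriction.

We now follow the short-step scheme of [12, 9]. One squared distance absorbs the last term of (7) for all constraints at once. Gradually lowering its weight also provides the start-up phase.

**Algorithm 14.** Let $\mathcal X$ be a Hadamard manifold satisfying (C1) and (C2), and let $B$ be a $\nu$-barrier on $\Omega\subset\mathcal X$, with $\nu\ge1$. Let $\ell$ be a nonconstant function with $\nabla^2\ell=0$ that attains its minimum over $\overline\Omega$ at $z^*$.

**Initialization:** Choose $z_0\in\Omega$ and $D\ge d(z_0,z^*)$. Put $\psi=\frac12d^2(\cdot,z_0)$ and
$$
\Theta=\sqrt{2\nu+\kappa^2D^2},\qquad\eta=\frac\delta{3\Theta},\qquad t_0=0,\qquad\mu_0=\max\Bigl\{\kappa^2,\frac{\|\operatorname{grad}B(z_0)\|^2}{\delta^2}\Bigr\}.
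$$

**Iterative step:** Set
$$
(t_{n+1},\mu_{n+1})=\begin{cases}\bigl(0,\ \max\{\kappa^2,(1-\eta)\mu_n\}\bigr),&\mu_n>\kappa^2,\\[2pt]\bigl(\max\{\delta\kappa/\|\operatorname{grad}\ell\|,\,(1+\eta)t_n\},\ \kappa^2\bigr),&\mu_n=\kappa^2.\end{cases}
$$
Writing $F_n=t_n\ell+B+\mu_n\psi$, let $z_{n+1}$ be the Newton step for $F_{n+1}$ from $z_n$.

**Theorem 15.** *The iterates of Algorithm 14 lie in $\Omega$, and $\ell(z_n)-\ell(z^*)\le\Theta^2/t_n$ whenever $t_n>0$. In particular, $\ell(z_n)\le\ell(z^*)+\varepsilon$ after*
$$
O\Bigl((\sqrt\nu+\kappa D)\log\Bigl(2+\frac{\|\operatorname{grad}B(z_0)\|}\kappa+\frac{\Theta^2\|\operatorname{grad}\ell\|}{\kappa\varepsilon}\Bigr)\Bigr)
$$
*steps, where the implied constant is absolute.*

*Proof.* By Lemma 1(ii),
$$
\|u\|_{F_n}\ge\sqrt{\mu_n}\,\|u\|\ge\kappa\|u\|. \tag{13}
$$
By Lemma 11, $\mu_n\psi$ satisfies (7), and hence so does $F_n$. By (13), $4\kappa S_{F_n}\le12\|u\|_{F_n}\|v\|_{F_n}\|w\|_{F_n}$. Thus Lemma 6 applies to every $F_n$.

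We prove by induction that $z_n\in\Omega$ and $\lambda_{F_n}(z_n)\le\delta$. For $n=0$, this follows from (13) and the choice of $\mu_0$. Assume it for $n$. By Lemma 6(i), it suffices to show that $\lambda_{F_{n+1}}(z_n)\le3\delta$.

Let $\hat z$ minimize $F_n$. Lemma 6(ii) and (13) give, at $z_n$,
$$
\|\mu_nd\psi\|_{F_n}^*\le\sqrt{\mu_n}\,d(z_n,z_0)\le\sqrt{\mu_n}\,d(\hat z,z_0)+5\delta. \tag{14}
$$

*Case 1: $\mu_n>\kappa^2$.* Then $t_n=0$. Evaluating $dF_n=0$ at $\hat z$ on $\exp_{\hat z}^{-1}z_0$ and using (8), we get $\mu_nd^2(\hat z,z_0)\le\nu$. So (14) is at most $3\Theta$. Since $\nabla^2F_{n+1}\ge(1-\eta)\nabla^2F_n$,
$$
\lambda_{F_{n+1}}(z_n)\le\frac{\delta+3\eta\Theta}{\sqrt{1-\eta}}\le3\delta.
$$

*Case 2: $\mu_n=\kappa^2$ and $t_n=0$.* The Hessian does not change, and $\|t_{n+1}d\ell\|_{F_n}^*\le\delta$ by (13). Hence $\lambda_{F_{n+1}}(z_n)\le2\delta$.

*Case 3: $\mu_n=\kappa^2$ and $t_n>0$.* Put $u=\exp_{\hat z}^{-1}z^*$. Then
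$$
0=dF_n(u)=t_n\bigl(\ell(z^*)-\ell(\hat z)\bigr)+dB(u)-\kappa^2\langle\exp_{\hat z}^{-1}z_0,u\rangle.
$$
Lemma 1(i) gives $2\langle\exp_{\hat z}^{-1}z_0,u\rangle\ge d^2(\hat z,z_0)-D^2$. Together with (8), this yields
$$
2t_n\bigl(\ell(\hat z)-\ell(z^*)\bigr)+\kappa^2d^2(\hat z,z_0)\le\Theta^2. \tag{15}
$$
Both terms on the left are nonnegative. From $t_nd\ell=dF_n-dB-\mu_nd\psi$ and (14), we obtain at $z_n$
$$
\|t_nd\ell\|_{F_n}^*\le\delta+\sqrt\nu+\Theta+5\delta\le3\Theta. \tag{16}
$$
Hence $\lambda_{F_{n+1}}(z_n)\le\delta+3\eta\Theta=2\delta$. This completes the induction.

If $t_n>0$, then (15), (16) and Lemma 6(ii) give
$$
t_n\bigl(\ell(z_n)-\ell(z^*)\bigr)\le\Theta^2/2+15\delta\Theta\le\Theta^2.
$$
Finally, $\mu_n$ reaches $\kappa^2$ within $1+\eta^{-1}\log(\mu_0/\kappa^2)$ steps. After that, $t_n$ starts at $\delta\kappa/\|\operatorname{grad}\ell\|$ and grows by the factor $1+\eta$ at each step. This gives the stated count. ∎

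## 4 Applications

### 4.1 Functionals with many distance summands

We first consider the geometric median, with objective $f(x)=\sum_{k=1}^Nd(x,a_k)$ and $N\ge2$. We use the main theorem of Cohen et al. [5]. For $N$ points in $\mathbb R^m$, their algorithm takes $O(Nm\log^3(N/\varepsilon))$ operations. With probability at least an absolute constant $p_0>0$, it returns a point whose value is at most $1+\varepsilon$ times the minimum.

**Corollary 16.** *Let $\mathcal M$ be an $m$-dimensional Hadamard manifold, let $R=\operatorname{diam}\{a_1,\dots,a_N\}>0$, and let the sectional curvature be at least $-\kappa^2$ on $\mathbb B_{6R}[a_1]$. For $0<\varepsilon<1$, a point $x$ with $f(x)\le(1+\varepsilon)f^*$ can be found with probability at least $0.99$ using*
$$
O\bigl((1+\kappa R)\,Nm\log^4(N/\varepsilon)\bigr)
$$
*operations and $O((1+\kappa R)N\log(N/\varepsilon))$ evaluations of $\exp$ and $\exp^{-1}$ in orthonormal bases.*

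*Proof.* Run Algorithm 7 from $x_1=a_1$, with $2R$ in place of $R$. Note that $f(x_1)\le NR\le Nf^*$. Compute $\xi_n$ by [5] with relative accuracy $\varepsilon/2$, and replace it by $0$ if its value exceeds $f_{x_n}(0)=f(x_n)$.

By induction and Theorem 8(i), $f_{x_n}(\xi_n)\le f(x_n)\le NR$. So $\xi_n$ lies within $R$ of some $\exp_{x_n}^{-1}a_k$, and hence within $2R$ of all of them, as (9) requires.

Put $g_n=\max\{0,f(x_n)-(1+\varepsilon/2)f^*\}$. By Theorem 8(i) and (ii), we always have $g_{n+1}\le g_n$, and $g_{n+1}\le(1-\alpha)g_n$ when the Euclidean algorithm succeeds. Therefore $\mathbb E\,g_{n+1}\le(1-p_0\alpha)^nNf^*$. For some $n=O(\alpha^{-1}\log(N/\varepsilon))$, Markov's inequality gives $g_{n+1}\le\varepsilon f^*/2$ with probability at least $0.99$. ∎

Next, let $\mathbf a\in\mathcal M^n$, let $\lambda>0$, and let $\mathcal E$ be a set of $N\ge1$ edges on $\{1,\dots,n\}$. The denoising functional of [4, 15] is
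$$
f(\mathbf x)=\frac12\sum_{i=1}^nd^2(x_i,a_i)+\lambda\sum_{\{i,j\}\in\mathcal E}d(x_i,x_j).
$$

**Corollary 17.** *Let $\mathcal M$ satisfy (C1) and (C2), let $P=\sqrt{2f(\mathbf a)}$, and let $0<\varepsilon\le P^2$. Then $f$ can be minimized to within $\varepsilon$ in*
$$
O\Bigl((\sqrt N+\kappa P)\log\frac{N(2+\kappa P+\lambda/P)P^2}\varepsilon\Bigr)
$$
*Newton steps.*

*Proof.* Increasing $\kappa$ if necessary, assume $\kappa\ge1/P$. Let $\rho$ be the distance on $\mathcal M^n$. We minimize $\ell=P(s'/2+\sum s_{ij})$ over the closure of the set defined by
$$
\rho(\mathbf x,\mathbf a)<s,\qquad s^2<Ps',\qquad\lambda d(x_i,x_j)<Ps_{ij}.
$$
On this set $\ell\ge f(\mathbf x)$, and the two infima agree. The second constraint has the Euclidean $1$-barrier $-\log(Ps'-s^2)$ [12]. For the others we use Remark 13(a), on $\mathcal M^n$ and on $\mathcal M$. Thus $\nu=2N+3$.

Start at $\mathbf x=\mathbf a$, $s=P$, $s'=2P$ and $s_{ij}=\lambda d(a_i,a_j)/P+P/N$. Then $\sum s_{ij}=3P/2$, and direct differentiation gives $\|\operatorname{grad}B\|=O(N^2(1/P+\lambda/P^2))$. At an optimum we have $\ell\le P^2/2$, so $\rho(\mathbf x,\mathbf a)$, $s$, $s'$ and $\sum s_{ij}$ all lie in $[0,P]$. Apply Theorem 15 with $D=4P$ and $\|\operatorname{grad}\ell\|\le P\sqrt{N+1}$. ∎

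### 4.2 The generalized Heron problem

We first treat balls and points, which cover all the Heron examples in [13].

**Theorem 18.** *Let $\mathcal M$ be a Hadamard manifold and let $C_k=\mathbb B_{r_k}[a_k]$ for $0\le k\le N$, where $r_0>0$ and $r_k\ge0$. Let $R\ge\operatorname{diam}\{a_0,\dots,a_N\}$ and $0<\varepsilon\le R$. A point of $C_0$ whose value in (1) is within $\varepsilon$ of the minimum can be found as follows.*

*(i) If the sectional curvature is at least $-\kappa^2$ on $\mathbb B_{6R}[a_1]$, it suffices to solve $O((1+\kappa R)\log(2NR/\varepsilon))$ Euclidean Heron problems with the same number of balls, each to accuracy $\varepsilon/2$. Each of them takes $O(\sqrt N\log(2NR/\varepsilon))$ Euclidean Newton steps.*

*(ii) If (C1) and (C2) hold, in particular if $\mathcal M$ is symmetric with sectional curvature at least $-\kappa^2$, then Algorithm 14 needs*
$$
O\Bigl((\sqrt N+\kappa R)\log\frac{N(2+\kappa R)R}\varepsilon\Bigr)
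$$
*Newton steps in total.*

*Proof.* We have $d(x,C_k)=\max\{0,d(x,a_k)-r_k\}$. The projection onto $\mathbb B_R[a_0]$ is nonexpansive and fixes every $a_k$. We may therefore replace $r_0$ by $\min\{r_0,R\}$. A solution exists by compactness.

We prove (ii) first. Increasing $\kappa$ if necessary, assume $\kappa\ge1/R$. On $\mathcal M\times\mathbb R^N$, let $\ell=\sqrt N\sum_ks_k$, and define $\Omega$ by
$$
d(x,a_0)<r_0,\qquad d(x,a_k)<r_k+\sqrt Ns_k,\qquad s_k>0\qquad(1\le k\le N).
$$
On $\Omega$, the function $\ell$ dominates the objective of (1), and its minimum over $\overline\Omega$ is the optimal value. Remark 13(a) and the barriers $-\log s_k$ give $\nu=3N+2$.

Start at $x=a_0$ and $s_k=2R/\sqrt N$. The barrier of the first constraint has zero gradient there, and all other distance constraints have slack at least $R$. Hence $\|\operatorname{grad}B\|=O(N/R)$. At an optimum, $d(x,a_0)\le R$ and $0\le\sqrt Ns_k\le2R$. Apply Theorem 15 with $D=3R$ and $\|\operatorname{grad}\ell\|=N$.

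For (i), let $\Phi(s_0,\dots,s_N)=\sum_{k\ge1}\max\{0,s_k-r_k\}$ if $s_0\le r_0$, and $\Phi=\infty$ otherwise. Run Algorithm 7 from $x_1=a_0$, with $2R$ in place of $R$. Every feasible $\xi_n$ satisfies the second condition in (9), because $r_0\le R$. Since $f(a_0)\le NR$, Theorem 8 gives the number of Euclidean problems. Their centers have diameter at most $R$ by Lemma 1(i). Part (ii), applied in the flat tangent space with $\kappa=1/R$, gives the cost of each. ∎

As in Euclidean space, other convex sets enter through their barriers.

**Corollary 19.** *Let $\mathcal M$ satisfy (C1) and (C2). Suppose that each $C_k$, $0\le k\le N$, is the closure of the domain of a $\nu_k$-barrier $B_k$ on a complete connected totally geodesic submanifold $\mathcal M_k$. Let $a_k$ be a given point of this domain. Suppose that (1) has a solution $x^*$, and that the points $a_k$ and the projections of $x^*$ onto the sets $C_k$ together have diameter at most $R$. Put $G=R\max_k\|\operatorname{grad}B_k(a_k)\|$. Then, for $0<\varepsilon\le R$, problem (1) can be solved to within $\varepsilon$ in*
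$$
O\Bigl(\Bigl(N(1+\kappa^2R^2)+\sum_k\nu_k\Bigr)^{1/2}\log\frac{(N+G)(2+\kappa R)R}\varepsilon\Bigr)
$$
*Newton steps.*

*Proof.* Again assume $\kappa\ge1/R$. On $\mathcal M_0\times\dots\times\mathcal M_N\times\mathbb R^N$, minimize $\ell=\sqrt N\sum_ks_k$ subject to $y_k\in C_k$ and $d(y_0,y_k)\le\sqrt Ns_k$. This is equivalent to (1), with $x=y_0$. By Remark 13(a), there is a barrier with $\nu=2N+\sum_k\nu_k$. At the starting point $y_k=a_k$, $s_k=2R/\sqrt N$, its gradient has norm $O(N(1+G)/R)$. Apply Theorem 15 with $D^2=(N+5)R^2$. ∎

The corollary covers finite intersections of balls with a common interior point, and geodesic segments. Taking $B_k=0$, it also covers complete totally geodesic submanifolds, such as the line in Heron's original problem.

## 5 Conclusion

On every Hadamard manifold, the generalized Heron problem with balls reduces to $O((1+\kappa R)\log(1/\varepsilon))$ Euclidean problems. The barrier of the second-order cone extends precisely to the manifolds satisfying (C1) and (C2), which include all symmetric ones. On these manifolds, curvature adds only $\kappa D$ to the factor $\sqrt\nu$ in the Euclidean interior-point bound.

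Our bounds concern exact arithmetic, and we have not tested the methods numerically. Convex sets that are accessible only through projections are not covered.

## Appendix A Proof of Proposition 3

Rescale the metric so that $\kappa=1$. If $\alpha=0$, $x=a$ or $x=y$, then (4) is an equality. Otherwise put
$$
b=d(x,a),\qquad\rho=\alpha b,\qquad s=\alpha\,d(x,y),\qquad t_*=\alpha\|\exp_x^{-1}y-\exp_x^{-1}a\|.
$$
Then $0<\rho\le b$, and the right side of (4) equals $b-\rho+t_*$. The angle $\theta$ at $x$ satisfies $t_*^2=s^2+\rho^2-2s\rho\cos\theta$. By Lemma 2, it suffices to prove that
$$
g(t)=\cosh(b-\rho+t)-\cosh b\cosh s+\sinh b\sinh s\,\frac{s^2+\rho^2-t^2}{2s\rho}
$$
is nonnegative on $J=[\,|s-\rho|,\,s+\rho\,]$. At the endpoints,
$$
g(s+\rho)=0,\qquad g(|s-\rho|)=\cosh(b-\rho+|s-\rho|)-\cosh(b-s)\ge0.
$$
Moreover,
$$
\frac{g'(t)}t=\sinh(b-\rho)\frac{\cosh t}t+\cosh(b-\rho)\frac{\sinh t}t-\frac{\sinh b\sinh s}{s\rho}.
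$$
The series expansions of $\cosh t/t$ and $\sinh t/t$ show that this is a convex function of $t>0$. Its value at $s+\rho$ is nonpositive if and only if
$$
\coth b+\coth s\le\frac1\rho+\frac1s. \tag{17}
$$
The hypothesis $\alpha\le\omega(b)$ is equivalent to $1/\rho\ge1+\coth b$. Since $\coth s\le1+1/s$, inequality (17) follows.

Thus $\{t>0:g'(t)\le0\}$ is an interval containing $s+\rho$. On $J$, the function $g$ is therefore first nondecreasing and then nonincreasing, so its minimum is attained at an endpoint. This proves (4).

In the hyperbolic plane, Lemma 2 is an equality. If $\alpha>\omega(b)$, then (17) fails for large $s$. Hence $g'(s+\rho)>0$, and $g$ is negative just to the left of $s+\rho$. The corresponding point $y$ violates (4). ∎

## Appendix B Proof of Proposition 4

Let $\tau\mapsto(x_\tau,y_\tau)$ be the geodesic with initial velocity $w$, and transport $u$ and $v$ parallel along it. Put $\Gamma(\tau,t)=\gamma(x_\tau,y_\tau;t)$, so that $T=\partial_t\Gamma$ and $W=\partial_\tau\Gamma$. Let $U,V$ be the Jacobi fields along $\Gamma(\tau,\cdot)$ with the transported end values.

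Denote the second integral in (5) by $I(U,V)$. Then $\nabla^3E(w,u,v)$ is the derivative of $I(U,V)$ at $\tau=0$. Using $D_\tau T=W'$ and $D_\tau D_tU=D_tD_\tau U+\mathcal R(W,T)U$, we find that this derivative equals
$$
\begin{aligned}
I(D_\tau U,V)+I(U,D_\tau V)+\int_0^1\Bigl(&\langle\mathcal R(W,T)U,V'\rangle+\langle\mathcal R(W,T)V,U'\rangle-\langle\mathcal R(U,W')T,V\rangle\\
&-\langle\mathcal R(U,T)W',V\rangle-\langle(\nabla_W\mathcal R)(U,T)T,V\rangle\Bigr)dt.
\end{aligned}
$$
The fields $D_\tau U$ and $D_\tau V$ vanish at $t=0$ and $t=1$. Integration by parts and the Jacobi equation therefore give $I(D_\tau U,V)=I(U,D_\tau V)=0$. Finally, the symmetries of $\mathcal R$ give
$$
-\langle\mathcal R(U,W')T,V\rangle=\langle\mathcal R(V,T)U,W'\rangle,\qquad-\langle\mathcal R(U,T)W',V\rangle=\langle\mathcal R(U,T)V,W'\rangle.
$$
This proves (6). ∎

## Appendix C Proof of Lemma 6

Let $u$ be a tangent vector at $z$ with $0<r=\|u\|_F\le1/21$, and put $\beta(\tau)=\exp_z(\tau u)$ for $0\le\tau\le1$. As long as $\beta$ stays in $\Omega$, the function $h=\|\beta'\|_F$ satisfies $|(h^2)'|\le21h^3$. Hence $|(1/h)'|\le21/2$, and
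$$
2r/3\le h\le2r. \tag{18}
$$
Since $(F\circ\beta)''=h^2$, the function $F\circ\beta$ remains bounded, so $\beta$ never reaches $\partial\Omega$. For a nonzero parallel field $v$ along $\beta$, we similarly have $|(\log\|v\|_F)'|\le21h/2\le1$. Thus $\|v(\tau)\|_F\le3\|v(1)\|_F$.

(i) We may assume $\lambda_F(z)>0$. Let $u$ be the Newton direction, so that $r=\lambda_F(z)$, and put $\varphi(\tau)=dF(v(\tau))$. Then $\varphi(0)+\varphi'(0)=0$, and
$$
|\varphi''|=|\nabla^3F(\beta',\beta',v)|\le252\,r^2\|v(1)\|_F.
$$
Taylor's formula gives $\lambda_F(z^+)\le126r^2\le1134\,\delta^2\le\delta$.

(ii) For every $u$ with $r=5\delta$, inequality (18) gives
$$
F(\exp_zu)-F(z)\ge-\delta r+\tfrac29r^2>0.
$$
Hence the minimum of $F$ over the compact set $\{\exp_zu:\|u\|_F\le5\delta\}$ is attained in its interior. By convexity, it is a global minimum. ∎
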